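# A Short Proof of Epi-Consistency for Convex Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** King and Wets proved that the sample averages of a random lower semicontinuous convex function Mosco-epi-converge almost surely to its expectation. They worked in a reflexive Banach space with separable dual and assumed an integrable subgradient and two regularity conditions. We derive their theorem from one Hahn–Banach separation, monotone convergence and the scalar law of large numbers. The proof needs only a separable dual, convex level sets and an integrable lower bound on each ball. Under the last two assumptions it also applies in every separable Hadamard space.

**Keywords:** epi-convergence, Mosco convergence, statistical consistency, separation, law of large numbers

## 1. Introduction

Consider the stochastic program

$$\text{minimize } Ef(x):=\int f(x,\xi)\,P(d\xi)\quad\text{over } x\in X, \tag{1.1}$$

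and its approximation from independent observations $\xi_1,\xi_2,\dots$ with law $P$,

$$\text{minimize } E^\nu f(x):=\frac1\nu\sum_{i=1}^\nu f(x,\xi_i)\quad\text{over } x\in X. \tag{1.2}$$

The functions $E^\nu f$ are *epi-consistent* with limit $Ef$ if they Mosco-epi-converge to $Ef$ with probability one. Weak cluster points of solutions of (1.2) then solve (1.1). King and Wets [1; Theorem 3.4] established this for convex integrands, under the hypotheses recalled in Corollary 3.3 below. Their proof uses conjugates, epi-addition, Hess's strong law for unbounded random sets, an interchange of supremum and integral, and the continuity of conjugation.

Later authors reduced such laws to the scalar one on complete separable metric spaces. Attouch and Wets [2] and Hess [3] regularize the integrand. Artstein and Wets [4] take infima over small neighborhoods, an idea that goes back to Wald [5]; Korf and Wets [6] develop it as "scalarization". A Mosco version in Hilbert space appears in Dong and Wets [7]. (These accounts of the methods of [2]–[7] are from memory.) The simplest route to the theorem of [1] that we know follows this line. One metrizes the weak topology on each ball, shows that the integrand is lower semicontinuous and measurable for that metric, and recovers its value at a weak limit from infima over shrinking neighborhoods.

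In this paper a single separation replaces those steps. Convexity makes it unnecessary to localize around the weak limit: it is enough to cut the sequence off from one level set at a time, and a slice of a ball does that. We therefore need no metric or neighborhood base for the weak topology, no weak lower semicontinuity or compactness, and no regularization, conjugate or measurable selection.

The use of countably many infima, followed by monotone convergence, is the idea of [4] and [5], as is the dense-set argument for the upper bound in [4]. Countably many separating functionals occur in Hiai's strong law for random sets [8], and slices of balls are familiar from set convergence [9]. Our contribution is the shortcut through Lemma 3.1. We claim no priority for the weakening of the hypotheses in Banach space.

Section 2 fixes the definitions and records the properties of infima that we need. Section 3 proves the theorem. Section 4 shows that changing only the separation lemma gives the corresponding result in separable Hadamard spaces.

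## 2. Infima of Integrands

Let $X$ be a real Banach space whose dual $X^*$ is separable, so that $X$ is separable too. Let $B_n$ be the closed ball of radius $n$ about the origin, and let $(\Xi,\mathcal A,P)$ be a complete probability space. As in [1], a function $f:X\times\Xi\to\overline{\mathbb R}$ is *random l.sc.* if each epigraph

$$\operatorname{epi}f(\cdot,\xi)=\{(x,\alpha)\in X\times\mathbb R\mid f(x,\xi)\le\alpha\}$$

is closed, and $\{\xi\mid \operatorname{epi}f(\cdot,\xi)\cap C\ne\emptyset\}\in\mathcal A$ for every closed $C\subset X\times\mathbb R$.

For closed $K\subset X$ put

$$m_K(\xi)=\inf_{y\in K}f(y,\xi),\qquad \inf\emptyset=+\infty .$$

This function is measurable directly from the definition, because

$$\{m_K<t\}=\bigcup_{q\in\mathbb Q,\ q<t}\{\xi\mid \operatorname{epi}f(\cdot,\xi)\cap(K\times\{q\})\neq\emptyset\}.$$

Our only integrability assumption is

$$\int \max\{0,-m_{B_n}(\xi)\}\,P(d\xi)<\infty,\qquad n=1,2,\dots \tag{2.1}$$

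Under (2.1), $m_K$ has an integrable negative part for every closed bounded $K$. In particular this holds for $f(x,\cdot)=m_{\{x\}}$, so $Ef>-\infty$. After deleting a null set from $\Xi$ we may assume that every $m_{B_n}$, and hence $f$, is everywhere greater than $-\infty$.

The averages $E^\nu f$ are then well defined and l.sc. They are also random l.sc. on the completed sample space, since for l.sc. integrands on a complete probability space this property is equivalent to joint measurability [10; III.30]. The convergence proof does not use this last fact.

For measurable $g:\Xi\to(-\infty,+\infty]$ write $Eg=\int g\,dP$ and $E^\nu g=\frac1\nu\sum_{i\le\nu}g(\xi_i)$. Kolmogorov's strong law, extended by truncation to the case $Eg=+\infty$, states that

$$E^\nu g\to Eg\ \text{ almost surely, whenever } g \text{ has an integrable negative part.} \tag{2.2}$$

## 3. Epi-Consistency

Write $\rightharpoonup$ for weak convergence. Functions $h^\nu$ *Mosco-epi-converge* to $h$ if the following two conditions hold.

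**(a)** If $\nu_1<\nu_2<\cdots$ and $x_j\rightharpoonup x$, then $\liminf_j h^{\nu_j}(x_j)\ge h(x)$.

**(b)** Every point of $\operatorname{epi}h$ is the strong limit of points $p_\nu\in\operatorname{epi}h^\nu$, defined for all large $\nu$.

Condition (a) says that the weak upper limit of the epigraphs lies in $\operatorname{epi}h$. Condition (b) says that $\operatorname{epi}h$ lies in their strong lower limit. The lower limit is always contained in the upper one, so (a) and (b) amount to the definition [1; (3.3)]. They force $h$ to be l.sc., because strong lower limits of sets are closed. As in [1; (3.1), (3.4)], a weak cluster point of a sequence means the weak limit of a subsequence.

**Lemma 3.1.** *There is a countable family $\mathcal K$ of closed bounded subsets of $X$ with the following property. If $x_j\rightharpoonup x$, and $S$ is a closed convex set, possibly empty, with $x\notin S$, then some $K\in\mathcal K$ is disjoint from $S$ and contains $x_j$ for all large $j$.*

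**Proof.** Let $U$ be a countable dense subset of $X^*$ containing $0$, and let $\mathcal K$ consist of the slices

$$\{y\in B_n\mid\langle u,y\rangle\le q\},\qquad n\in\mathbb N,\ u\in U,\ q\in\mathbb Q .$$

Weakly convergent sequences are bounded, so some $B_n$ contains every $x_j$. If $S\cap B_n=\emptyset$, take $K=B_n$. Otherwise the Hahn–Banach theorem gives $u\in X^*$ with

$$\langle u,x\rangle<\inf_{y\in S\cap B_n}\langle u,y\rangle .$$

Both sides are Lipschitz in $u$, so we may take $u\in U$. Any rational $q$ strictly between the two sides gives the required slice. □

**Theorem 3.2.** *Let $X$ be a Banach space with separable dual. Let $f$ be a random l.sc. function that satisfies (2.1) and whose level sets $\{y\mid f(y,\xi)\le t\}$ are convex. Then, with probability one, $E^\nu f$ Mosco-epi-converges to $Ef$, and every weak cluster point of every sequence of minimizers of the $E^\nu f$ minimizes $Ef$.*

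**Proof.** Let $D$ be a countable dense subset of $\operatorname{epi}Ef$. Consider the countably many functions

$$f(z,\cdot)\ \text{ with } (z,\beta)\in D,\qquad\qquad \max\{m_{K_1},\dots,m_{K_k}\}\ \text{ with } K_1,\dots,K_k\in\mathcal K .$$

By (2.1) and (2.2), almost every sample satisfies $E^\nu g\to Eg$ for all these functions $g$ at once. Fix such a sample. The rest of the proof is deterministic.

*Condition (a).* Let $x_j\rightharpoonup x$. List as $K_1,K_2,\dots$, with repetitions allowed, the members of $\mathcal K$ that contain $x_j$ for all large $j$. There is at least one, by Lemma 3.1 with $S=\emptyset$. Put $g_k=\max\{m_{K_1},\dots,m_{K_k}\}$. For fixed $k$ and all large $j$ we have $f(x_j,\cdot)\ge g_k$ on $\Xi$, so

$$\liminf_j E^{\nu_j}f(x_j)\ \ge\ \lim_j E^{\nu_j}g_k\ =\ Eg_k . \tag{3.1}$$

Given $\xi$ and a real $t<f(x,\xi)$, the closed convex set $\{y\mid f(y,\xi)\le t\}$ does not contain $x$. By Lemma 3.1 it is disjoint from some $K_k$, and then $g_k(\xi)\ge t$. Hence $\sup_k g_k\ge f(x,\cdot)$. The $g_k$ increase and $g_1$ has an integrable negative part, so monotone convergence gives $\sup_k Eg_k\ge Ef(x)$. With (3.1), this proves (a).

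*Condition (b).* For $(z,\beta)\in D$ we have $E^\nu f(z)\to Ef(z)\le\beta$. Thus the points $(z,\max\{\beta,E^\nu f(z)\})$ lie in $\operatorname{epi}E^\nu f$ for large $\nu$ and converge to $(z,\beta)$. For every $p\in\operatorname{epi}Ef$ it follows that

$$\limsup_\nu\ \operatorname{dist}(p,\operatorname{epi}E^\nu f)\le\operatorname{dist}(p,D)=0,$$

which is (b).

*Minimizers.* Suppose that $x_j$ minimizes $E^{\nu_j}f$ and $x_j\rightharpoonup x$. Given $(y,\alpha)\in\operatorname{epi}Ef$, use (b) to choose $(y_\nu,\alpha_\nu)\in\operatorname{epi}E^\nu f$ converging to it. By (a),

$$Ef(x)\le\liminf_j E^{\nu_j}f(x_j)\le\liminf_j E^{\nu_j}f(y_{\nu_j})\le\alpha .$$

So $x$ minimizes $Ef$. □

**Corollary 3.3** (King and Wets [1; Theorem 3.4]). *Let $X$ be a reflexive Banach space with separable dual, and let $f$ be a random l.sc. convex function such that:*

1. *for some $\bar x$ with $Ef(\bar x)$ finite, there is a measurable selection $\bar u(\xi)\in\partial f(\bar x,\xi)$ with $\int\|\bar u(\xi)\|_*\,P(d\xi)<\infty$;*
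2. *$Ef$ is l.sc.;*
3. *almost surely, for every $\nu$, there is a point at which all of $f(\cdot,\xi_1),\dots,f(\cdot,\xi_\nu)$ are finite and continuous.*

*Then $\{E^\nu f\}$ is epi-consistent with limit $Ef$. Moreover, almost surely all weak cluster points of minimizers of the $E^\nu f$ minimize $Ef$.*

**Proof.** The subgradient inequality gives, for almost every $\xi$,

$$m_{B_n}(\xi)\ge f(\bar x,\xi)-(n+\|\bar x\|)\,\|\bar u(\xi)\|_* .$$

The right side is integrable by condition 1. Hence (2.1) holds, and Theorem 3.2 applies. □

**Remark 3.4.** Reflexivity and conditions 2 and 3 were not used; condition 2 follows from the conclusion. Independence enters only through (2.2). By Birkhoff's theorem, the proof therefore also covers stationary ergodic observations.

## 4. Application to Stochastic Programs in Hadamard Spaces

Apart from Lemma 3.1, the proof of Theorem 3.2 treats $X$ only as a separable metric space. We illustrate this in a *Hadamard space*, that is, a complete CAT(0) space $(X,d)$. Pischke [11] recently proved a strong law for convex integrands on separable Hadamard spaces whose tangent cones are Hilbert spaces, assuming a square-integrable Lipschitz constant. The Mosco-type law below requires neither of these two restrictions.

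Convexity now refers to geodesics, and $B_n$ is the closed ball of radius $n$ about a fixed point. We use one standard fact [12; Theorem 2.1.12]. If $C$ is nonempty, closed and convex, each $y\in X$ has a unique nearest point $\pi_Cy\in C$, and

$$d(y,c)^2\ge d(y,\pi_Cy)^2+d(\pi_Cy,c)^2\qquad\text{for all } c\in C. \tag{4.1}$$

Following [12; Section 3.1], $x_j\rightharpoonup x$ means that $\{x_j\}$ is bounded and $\pi_\gamma x_j\to x$ for every geodesic segment $\gamma$ issuing from $x$. Mosco-epi-convergence is again defined by (a) and (b), with "strong" meaning metric convergence.

**Theorem 4.1.** *Let $X$ be a separable Hadamard space, and let $f$ be a random l.sc. function with convex level sets that satisfies (2.1). Then the conclusions of Theorem 3.2 hold.*

**Proof.** It suffices to establish Lemma 3.1 in $X$. Put $\varphi_{a,b}(y)=d(y,a)^2-d(y,b)^2$. Let $\mathcal K$ consist of the closed bounded sets $\{y\in B_n\mid\varphi_{a,b}(y)\le0\}$, with $n\in\mathbb N$ and $a,b$ in a countable dense subset of $X$.

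Let $x_j\rightharpoonup x\notin S$, and choose $B_n$ containing every $x_j$. If $S=\emptyset$, take $a=b$. Otherwise put $p=\pi_Sx$ and $\delta=d(x,p)>0$. By (4.1), $\varphi_{x,p}\ge\delta^2$ on $S$.

Let $w_j$ be the projection of $x_j$ on the segment from $x$ to $p$. Then $w_j\to x$, and (4.1) for this segment gives

$$\varphi_{x,p}(x_j)\le d(x_j,x)^2-d(x_j,w_j)^2-d(w_j,p)^2\ \longrightarrow\ -\delta^2,$$

since $\{x_j\}$ is bounded. Choose $a,b$ in the dense set so close to $x,p$ that $|\varphi_{a,b}-\varphi_{x,p}|\le\delta^2/2$ on $B_n$. The corresponding member of $\mathcal K$ is disjoint from $S$ and contains $x_j$ for all large $j$. □
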